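# A Short Proof of the FairDP Fairness Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Tran, Fioretto, Khalil, Thai, Phan, and Phan, which certifies the group fairness of the private training mechanism FairDP. The key observation is that the ensemble released by FairDP need not be treated as a Monte Carlo approximation. Its normalized score is exactly a bounded term plus one Gaussian variable whose law is the same in every group. Groups can therefore differ only by the probability that this variable is small. The argument gives an optimal bound, which implies the published certificate with an explicit error term. That term is zero once the ensemble has $K^2$ members, where $K$ is the number of groups. The argument also repairs a factor-of-$K$ slip in the published proof.

## I. Introduction

Classifiers that make decisions about people are often required both to protect their training data and to treat demographic groups alike. These requirements interact, since the noise that provides differential privacy (DP) can affect some groups more than others [2].

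Tran et al. [1] turn this noise into a fairness guarantee. Their mechanism, FairDP, handles $K$ groups, uses learning rate $\eta$, clips gradients to norm $C$ and last-layer weights to norm $M$, and releases an ensemble of $N$ models. Their main result [1, Theorem 2] bounds the largest gap $\mathcal F$ between the groups' acceptance rates:

$$
\mathcal F\le \operatorname{erf}\Big(\frac{MK+\eta C}{K\sigma_0\sqrt2}\Big)+\mathcal O(N^{-1/2}). \tag{1}
$$

Here $\sigma_0$ is a noise level defined in Section II.

The published proof has two stages. It first analyzes an idealized model whose last update uses whole batches. For that model it computes the acceptance probability of each input, extremizes it over an angle, and integrates against the group distributions. It then passes to the released ensemble by citing the Monte Carlo error rate. Shortening this proof would not suffice, for two reasons. **(1)** Its last estimate evaluates $\frac1K\sum_{k=1}^K C$ as $C/K$. Once corrected, it gives $MK+K\eta C$ in the numerator of Eq. (1). **(2)** Its Monte Carlo estimate concerns an average of predictions, whereas the ensemble thresholds an average of scores.

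**Contributions.** First, we prove Eq. (1), with its stated numerator, by a one-stage argument about the released ensemble (Theorem 1). The proof needs no idealized model, no formula for the acceptance probability of an input, and no approximation theorem. Second, we show that our bound is attained and that the constant in our $\mathcal O(N^{-1/2})$ term has the best possible order (Proposition 2). For completeness, we also treat the average of predictions (Proposition 3). Theorem 1 uses neither proposition.

## II. Background

A data point $(x,a,y)$ consists of features $x$, a group $a\in[K]$, and a label $y\in\{0,1\}$. A model maps $x$ to an embedding $\xi=v_\phi(x)$ and then to a score $\langle w,\xi\rangle$. We call the last-layer vector $w$ a *head*. Norms are Euclidean, and $M,C,\eta$ and the noise scale $\sigma$ are positive.

**FairDP [1].** The mechanism runs DPSGD [3] on each group and averages the group models after every step. Only its last step matters here.

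That step starts from a clipped head $w$, so $\|w\|\le M$. Group $k$ draws a batch of size $m_k$ and splits it into $N$ nonempty micro-batches of sizes $m_{k,1},\dots,m_{k,N}$, which need not be equal. Let $\bar g_{k,j}$ be the mean, over micro-batch $(k,j)$, of the head components of the clipped gradients. Then $\|\bar g_{k,j}\|\le C$. The released heads are

$$
w_j=w-\frac{\eta}{K}\sum_{k=1}^K\Big(\bar g_{k,j}+\frac{\sigma C}{m_{k,j}}Z_{k,j}\Big),\qquad j\in[N], \tag{2}
$$

where the $Z_{k,j}$ are fresh independent $\mathcal N(0,\mathbf I)$ vectors. The heads share one feature extractor, whose last update uses separate noise and does not involve the $Z_{k,j}$. The prediction rule and the noise level in Eq. (1) are

$$
\hat y=\mathbb 1\Big[\frac1N\sum_{j=1}^N\langle w_j,\xi\rangle\ge0\Big],
\qquad
\sigma_0^2=\frac{\eta^2\sigma^2C^2}{K^2}\sum_{k=1}^K\frac1{m_k^2}.
$$

**Group Fairness.** As in the proof in [1], probabilities are over the final head noise $(Z_{k,j})$ and an independent test point $(x,a,y)$. The rest of the training run, including the batches and the feature extractor, is fixed and arbitrary. Like that proof, ours divides by $\|\xi\|$, so we take $\xi\ne0$. This is automatic when the last layer has a bias coordinate. Section V shows that both conventions are necessary.

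**Definition 1 ([1]).** Let $e$ be an event determined by the test point, with $\Pr(a=k,e)>0$ for every $k$. The fairness gap is

$$
\mathcal F=\max_{u,v\in[K]}\big[\Pr(\hat y=1\mid a=u,e)-\Pr(\hat y=1\mid a=v,e)\big].
$$

The sure event gives demographic parity. The event $\{y=1\}$ gives equality of opportunity, and the two events $\{y=0\}$ and $\{y=1\}$ together give equality of odds [4].

**Error Function.** If $U\sim\mathcal N(0,s^2)$ and $R\ge0$, then $\Pr(|U|\le R)=\operatorname{erf}(R/(s\sqrt2))$. On $[0,\infty)$ the function $\operatorname{erf}$ is increasing, concave, at most $1$, and zero at the origin. Hence, writing $r_+=\max\{r,0\}$,

$$
\operatorname{erf}(\lambda t)\le\max\{\lambda,1\}\operatorname{erf}(t)\le\operatorname{erf}(t)+(\lambda-1)_+\qquad(\lambda,t\ge0). \tag{3}
$$

## III. Related Works

The closest work is [1], and we know of no other proof of its certificate. The mechanism is due to its authors, as is the idea of comparing a clipped head with the Gaussian noise added to it. The implications in Eq. (5) below express their lower and upper acceptance bounds at the level of events.

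Reducing a Gaussian linear classifier to a normalized margin plus scalar noise is a standard step, used for example by Langford and Shawe-Taylor [5]. Emelianov and Perrot [6] use it to compute the expected fairness of output perturbation. Dwork et al. [7] derive statistical parity from similar treatment of individuals. Jin et al. [8] certify group fairness by Gaussian parameter smoothing, and Mangold et al. [9] bound the difference in fairness between private and non-private models.

What we add is to apply the scalar reduction to the whole ensemble, and to notice that micro-batching multiplies the noise variance by at least $N$. This removes the Monte Carlo stage and recovers the missing factor of $K$.

## IV. Certified Fairness of the Ensemble

### A. Fairness Certification

Clipping limits how far the learned weights can move the normalized score. When the noise exceeds this limit, its sign decides the prediction, and the law of the noise does not depend on the group. To state the result, put

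$$
R=M+\eta C,\qquad \rho=\frac{M+\eta C}{M+\eta C/K}\le\min\Big\{K,\;1+\frac{\eta C}{M}\Big\}.
$$

**Theorem 1.** *For every test distribution, every event $e$, and all micro-batch sizes, FairDP satisfies*

$$
\mathcal F\;\le\;\operatorname{erf}\Big(\frac{M+\eta C}{\sigma_0\sqrt{2N}}\Big)\;\le\;\operatorname{erf}\Big(\frac{MK+\eta C}{K\sigma_0\sqrt2}\Big)+\Big(\frac{\rho}{\sqrt N}-1\Big)_+ . \tag{4}
$$

*In particular, Eq. (1) holds.*

*Proof.* Let $\hat\xi=\xi/\|\xi\|$. By Eq. (2), $\hat y=1$ exactly when $b+U\ge0$, where

$$
b=\Big\langle w-\frac{\eta}{KN}\sum_{k,j}\bar g_{k,j},\;\hat\xi\Big\rangle,
\qquad
U=-\frac{\eta\sigma C}{KN}\sum_{k,j}\frac{\langle Z_{k,j},\hat\xi\rangle}{m_{k,j}}.
$$

Clipping and the Cauchy–Schwarz inequality give $|b|\le R$, so

$$
U>R\;\Longrightarrow\;\hat y=1\;\Longrightarrow\;U\ge-R. \tag{5}
$$

Given any test point, the $\langle Z_{k,j},\hat\xi\rangle$ are independent standard normals. Thus $U$ is independent of the test point and has law $\mathcal N(0,s^2)$, with

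$$
s^2=\frac{\eta^2\sigma^2C^2}{K^2N^2}\sum_{k,j}\frac1{m_{k,j}^2}\;\ge\;N\sigma_0^2 .
$$

The inequality holds because $\sum_j m_{k,j}^{-2}\ge N(m_k/N)^{-2}$, by convexity of $t\mapsto t^{-2}$. By Eq. (5) and independence, every rate $\Pr(\hat y=1\mid a=k,e)$ lies between $\Pr(U>R)$ and $\Pr(U\ge-R)$. Therefore

$$
\mathcal F\le\Pr(|U|\le R)=\operatorname{erf}\Big(\frac R{s\sqrt2}\Big)\le\operatorname{erf}\Big(\frac R{\sigma_0\sqrt{2N}}\Big).
$$

The second inequality in Eq. (4) is Eq. (3) with $\lambda=\rho/\sqrt N$ and $t=(MK+\eta C)/(K\sigma_0\sqrt2)$. ∎

***Remark 1.*** The error term in Eq. (4) is at most $\min\{K-1,\eta C/M\}\,N^{-1/2}$. Its constant does not depend on the data, the dimension, the batch sizes, or $\sigma$, and it is at most $1$ when $\eta C\le M$. The term vanishes for $N\ge\rho^2$, and hence for $N\ge K^2$. For the ensemble size $N=10$ used in [1], there is no error term whenever $K\le3$ or $\eta C\le2M$.

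### B. Tightness of the Certification

The constant in Eq. (1) is not specified in the theorem of [1]. The next result shows that its dependence on $\rho$ cannot be avoided.

**Proposition 2.** *Fix $K\ge2$ and $M,C,\eta>0$.*

1. *For every $N$ and $\sigma$, there is a FairDP run whose demographic parity gap attains the first bound in Eq. (4).*
2. *If $\rho\ge2$, then for some $N$ and $\sigma$ this gap exceeds the $\operatorname{erf}$ term of Eq. (1) by at least $\rho/(10\sqrt N)$.*

The proof is in Appendix A. Taking $\eta C=KM$ gives $\rho=(K+1)/2$. So any constant in Eq. (1) that is valid for all $M,C,\eta$ must grow at least linearly in $K$, and Theorem 1 achieves this order.

### C. Averaging Predictions

The appendix of [1] discusses Monte Carlo error for the fraction of heads that accept a point. The certificate holds for this quantity too, even after the noise has been drawn. Let

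$$
\hat p_k=\frac1N\sum_{j=1}^N\Pr\big(\langle w_j,\xi\rangle\ge0\;\big|\;a=k,\,e,\,w_j\big).
$$

This is the acceptance rate of group $k$ when each query is answered by a uniformly chosen released head.

**Proposition 3.** *For $\beta\in(0,1)$, with probability at least $1-\beta$ over the final head noise,*

$$
\max_{u,v}(\hat p_u-\hat p_v)\le\operatorname{erf}\Big(\frac{M+\eta C}{N\sigma_0\sqrt2}\Big)+\sqrt{\frac{2\ln(2K/\beta)}N}.
$$

The proof is in Appendix B. The first term on the right is at most the middle expression in Eq. (4), so this bound also implies one of the form (1).

## V. Discussion

The certificate averages over the final noise, and it cannot be extended to a frozen score-averaging ensemble. In the example of Appendix A, almost every draw of the noise yields a classifier with gap $1$, however large $N$ and $\sigma$ are. Emelianov and Perrot [6] stress the same distinction for output perturbation. When a guarantee for fixed released weights is needed, Proposition 3 supplies one for the random-head rule.

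The condition $\xi\ne0$ is also needed. A group whose embeddings all vanish is always accepted. A group with nonzero embeddings is accepted with probability tending to $1/2$ as $\sigma\to\infty$. The gap then tends to $1/2$ while the $\operatorname{erf}$ term tends to $0$, for every $N$.

The privacy and convergence theorems of [1] are separate statements, which we neither use nor reprove.

## VI. Conclusion

The FairDP certificate follows from writing the ensemble's normalized score as a bounded term plus Gaussian noise independent of the group. This gives the optimal bound $\operatorname{erf}\big((M+\eta C)/(\sigma_0\sqrt{2N})\big)$, of which the published inequality is an immediate consequence.

## Appendix A. Proof of Proposition 2

*Part 1.* Work in dimension one with $\xi=x$. In both training and test data, group $1$ has $(x,y)=(1,1)$ and every other group has $(x,y)=(-1,0)$. Give each group $N$ training points, sample all of them, and use micro-batches of size one. Run a single step from $w=M$ with the scaled logistic loss

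$$
\ell=C(1+e^M)\ln\big(1+e^{-(2y-1)wx}\big).
$$

Every gradient equals $-C$ and is unchanged by clipping. By Eq. (2), the mean head $W=\frac1N\sum_jw_j$ has law $\mathcal N(R,N\sigma_0^2)$. Group $1$ is accepted when $W\ge0$, and the other groups are accepted when $W\le0$. Hence

$$
\mathcal F=\Pr(W\ge0)-\Pr(W\le0)=\operatorname{erf}\Big(\frac R{\sigma_0\sqrt{2N}}\Big).
$$

*Part 2.* Take $N=\lfloor\rho^2/4\rfloor$. Since $\rho\ge2$, we have $N\ge1$ and $\rho/\sqrt8\le\sqrt N\le\rho/2$. Choose $\sigma$ so that $\sigma_0\sqrt N=R$. Then $\mathcal F=\operatorname{erf}(1/\sqrt2)>0.68$, while the $\operatorname{erf}$ term of Eq. (1) equals

$$
\operatorname{erf}\Big(\frac{\sqrt N}{\rho\sqrt2}\Big)\le\operatorname{erf}\Big(\frac1{2\sqrt2}\Big)<0.39 .
$$

The difference exceeds $0.29$, and $0.29>\sqrt8/10\ge\rho/(10\sqrt N)$. ∎

## Appendix B. Proof of Proposition 3

By Eq. (2), the normalized score of head $j$ is a term in $[-R,R]$ plus a centered Gaussian. This Gaussian is independent of the test point and has variance

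$$
s_j^2=\frac{\eta^2\sigma^2C^2}{K^2}\sum_k m_{k,j}^{-2}.
$$

Set $\pi_k=m_k^{-2}/\sum_l m_l^{-2}$. Convexity of $t\mapsto t^{-2}$ gives

$$
\frac{s_j^2}{\sigma_0^2}=\sum_k\pi_k\Big(\frac{m_{k,j}}{m_k}\Big)^{-2}\ge\Big(\sum_k\pi_k\frac{m_{k,j}}{m_k}\Big)^{-2}.
$$

Thus $\sigma_0/s_j\le\sum_k\pi_k m_{k,j}/m_k$, and summing over $j$ gives $\sum_j1/s_j\le1/\sigma_0$. Apply the argument of Eq. (5) to each head, and then use concavity of $\operatorname{erf}$. For all $u,v$,

$$
\mathbb E\hat p_u-\mathbb E\hat p_v\le\frac1N\sum_j\operatorname{erf}\Big(\frac R{s_j\sqrt2}\Big)\le\operatorname{erf}\Big(\frac R{N\sigma_0\sqrt2}\Big).
$$

Hoeffding's inequality [10] states that an average of $N$ independent $[0,1]$-valued variables differs from its mean by at least $t$ with probability at most $2e^{-2Nt^2}$. Each $\hat p_k$ is such an average, because the heads use independent noise. Take $t=\sqrt{\ln(2K/\beta)/(2N)}$. By a union bound, with probability at least $1-\beta$ all $K$ averages lie within $t$ of their means. On that event each gap exceeds its expectation by at most $2t$, which is the claim. ∎
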